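# The Non-Adaptive Secrecy Sum Capacity of the Binary Additive Two-Way Wire-Tap Channel, and Its Capacity Region Unless the Tap Is Better Than Both Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove converses for the binary additive two-way wire-tap channel (BATW-WT) of Tekin and Yener, with non-adaptive stochastic encoders. We find the secrecy sum capacity for all noise levels, and the whole secrecy capacity region whenever at least one legitimate link is no noisier than the tap. The result on the region extends to finite abelian groups, where one link is additive and less noisy than the tap and the other is arbitrary.

For a tap better than both binary links, we show that independent jamming bits are optimal among all jamming signals once the jamming budget exceeds an explicit threshold. If the worse link is fixed and the better link has small enough error probability ε₁, this determines the boundary of the region except for an interval of length O(ε₁ log(1/ε₁)) in the worse link's rate. The full region for such a tap and unequal links remains open.

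## I. Introduction

Shannon defined secrecy in information-theoretic terms [1]. Wyner [2], and then Csiszár and Körner [3], determined how much of it a noisy one-way channel provides. Tekin and Yener [5] added an eavesdropper to Shannon's two-way channel [4]. She hears the two signals superimposed, while each user can remove its own. They gave achievable rates for a Gaussian and a binary model, and showed that a user can help its partner by sending noise, which they called *cooperative jamming*. Jamming by the receiver also appears in [6].

Later work enlarged the achievable region. El Gamal, Koyluoglu, Youssef and El Gamal [7] let each user send a message and noise together, and added key exchange. Pierrot and Bloch [8] obtained strong secrecy.

Matching converses are scarce. He and Yener [9] gave outer bounds, which are tight for the noiseless binary channel. Hayashi and Chen [10] found the non-adaptive capacity region of additive channels over finite fields when the eavesdropper sees a degraded version of the outputs of *both* users. They also point out the general obstacle: the Csiszár–Körner converse conditions on variables that make the two inputs dependent. Reference [11] proves a converse under one-sided secrecy for a family with noiseless legitimate links.

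In this paper, we show that the known inner bound is the non-adaptive capacity region as soon as *one* additive link is at least as good as the tap. This gives the sum capacity of the BATW-WT for all noise levels. For suitably degraded noises, the same region holds with feedback.

We then consider a tap better than both links. Here one must rule out structured jamming, such as a jamming word drawn from the partner's linear code. We do so above an explicit threshold, which for a noiseless tap and small ε₁ is within a factor 2 + o(1) of the best possible. The proof splits the jamming word into two identically distributed halves. One half is revealed to the eavesdropper, and the other is compared with the channel noise by reverse hypercontractivity. The unknown entropy of a half enters the two steps with opposite signs and cancels.

Several tools are borrowed. Inequality (9) below is a conditional, multi-letter relative of a bound in [9] and of the sum inequality of [13]. Intermediate receivers are used in [17]. Reverse hypercontractivity is developed in [14] and applied to converses in [15]. The feedback converse tracks a conditional mutual information, as in [16].

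## II. System Model and Problem Statement

User $k\in\{1,2\}$ maps a uniform message $W_k$ to $\mathbf X_k\in\{0,1\}^n$ using private randomness. The two users' messages and randomness are independent. Encoders are *non-adaptive*, meaning that they ignore received signals, except in Theorem 4.

After the users subtract their own inputs, the channel is

$$\mathbf Y_k=\mathbf X_k\oplus\mathbf E_k\quad(k=1,2),\qquad \mathbf Z=\mathbf X_1\oplus\mathbf X_2\oplus\mathbf E_W .$$

The receiver of $W_k$ sees $\mathbf Y_k$, so links are indexed by the message they carry. The eavesdropper sees $\mathbf Z$. The noise triples $(E_{1i},E_{2i},E_{Wi})$ are i.i.d. in time, with error probabilities $\varepsilon_1,\varepsilon_2,\varepsilon_W\in[0,\frac12)$ and any joint law. Without loss of generality, $\varepsilon_1\le\varepsilon_2$.

**Definition 1.** A pair $(R_1,R_2)$ of nonnegative rates is *achievable* if some sequence of codes has $H(W_k)\ge nR_k-o(n)$, vanishing error probability, and $I(W_1,W_2;\mathbf Z)=o(n)$. The secrecy capacity region $\mathcal C$ is the set of achievable pairs.

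Logarithms are binary, except for $\ln$. We write $h$ for the binary entropy function, and

$$a*b=a(1-b)+b(1-a),\qquad C_k=1-h(\varepsilon_k),\qquad C_W=1-h(\varepsilon_W).$$

We use two published results.

**Inner bound** ([8, Cor. 1], [10, Thm. 1]). Let $(V_1,X_1)$ and $(V_2,X_2)$ be independent, on finite alphabets. If the three right-hand sides below are positive, then every pair with

$$R_k\le I(V_k;Y_k)-I(V_k;Z),\qquad R_1+R_2\le \sum_k I(V_k;Y_k)-I(V_1,V_2;Z) \tag{1}$$

is achievable, even with $I(W_1,W_2;\mathbf Z)\to0$.

Take $V_1=X_1$ and $V_2$ uniform, and let $X_2$ be $V_2$ plus Bernoulli($q$) noise. Then (1) gives the achievable pair

$$\big(h(q*\varepsilon_W)-h(\varepsilon_1),\;\;1-h(q*\varepsilon_2)\big) \tag{2}$$

whenever $q<\frac12$ and $q*\varepsilon_W\ge\varepsilon_1$. At $q=\frac12$, (2) is the cooperative jamming point $(C_1,0)$ of [5].

**Mrs. Gerber's lemma** [12]. For $s\in[0,\frac12]$, $h(s*b)$ is a convex function of $h(s)$. If $H(\mathbf S|U)=nh(s)$ and $\mathbf B$ is independent i.i.d. Bernoulli($b$) noise, then $H(\mathbf S\oplus\mathbf B|U)\ge nh(s*b)$.

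## III. Secrecy Capacity Regions

We begin with a more general channel. The inputs lie in a finite abelian group $\mathbb G$, with $Y_1=X_1+E_1$ and $Z=X_1+X_2+E_W$. The second link $X_2\to Y_2$ is any discrete memoryless channel.

**Theorem 1.** *Suppose link 1 is less noisy than the tap, that is, $I(V;X+E_1)\ge I(V;X+E_W)$ for all $(V,X)$ independent of the noise. Then $\mathcal C$ is the union, over all $(V,X_2)$ with $V$ taking at most $|\mathbb G|+1$ values, of the regions*

$$\begin{aligned}
R_1&\le H(X_2+E_W)-H(E_1),\\
R_2&\le I(V;Y_2),\\
R_1+R_2&\le I(V;Y_2)+H(X_2+E_W|V)-H(E_1).
\end{aligned}$$

*Proof.* See Appendix I.

**Theorem 2.** *Consider the BATW-WT.*

*(a) If $\varepsilon_2\le\varepsilon_W$, then*
$$\mathcal C=\{(R_1,R_2):R_k\le C_k,\;\;R_1+R_2\le C_1+C_2-C_W\}.$$

*(b) If $\varepsilon_1\le\varepsilon_W\le\varepsilon_2$, then*
$$\mathcal C=\bigcup_{0\le q\le1/2}\{(R_1,R_2):R_1\le h(q*\varepsilon_W)-h(\varepsilon_1),\;\;R_2\le1-h(q*\varepsilon_2)\}.$$

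*Proof.* See Appendix I.

Part (a), the case closest to [10], says that the region of [5] is optimal when the tap is the noisiest channel. In part (b), user 2 traces the boundary by communicating and jamming at once.

## IV. Secrecy Sum Capacity and Feedback

**Theorem 3.** *For all $\varepsilon_1,\varepsilon_2,\varepsilon_W$, the non-adaptive secrecy sum capacity of the BATW-WT is*

$$C_1+C_2-\min\{C_1,C_2,C_W\}.$$

*If $\varepsilon_W\le\varepsilon_1=\varepsilon_2$, then $\mathcal C$ is the triangle $R_1+R_2\le C_1$.*

*Proof.* See Appendix I.

Secrecy therefore costs exactly the capacity of the weakest of the three channels.

An *adaptive* encoder may use its past received symbols. The joint law of the noises then matters. For $\varepsilon_W\ge\varepsilon_1$, call the noises *physically degraded* if:

- $E_1-E_W-E_2$ is a Markov chain;
- $\Delta_1=E_1\oplus E_W$ is independent of $E_1$;
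- $\Delta_2=E_2\oplus E_W$ is independent of $E_2$ if $\varepsilon_2\le\varepsilon_W$, and of $E_W$ otherwise.

**Theorem 4.** *If $\varepsilon_W\ge\varepsilon_1$ and the noises are physically degraded, then Theorem 2 also gives the secrecy capacity region for adaptive encoders.*

*Proof.* See Appendix II.

Such a joint law exists whenever $\varepsilon_W\ge\varepsilon_1$. In that range, users who know only the three error probabilities cannot guarantee a larger region by using feedback.

## V. Cooperative Jamming Against a Stronger Eavesdropper

We now take $\varepsilon_W<\varepsilon_1$, and first define a threshold. Let

$$\omega(x)=\frac1x-\frac1{e^x-1},\qquad \omega(0)=\tfrac12 .$$

This function is decreasing, since $\omega'(x)=1/(4\sinh^2(x/2))-1/x^2<0$ for $x\ne0$. For $d\in(0,\frac12]$, consider the condition

$$\frac{\varepsilon_1(1-d)}{\varepsilon_1*d}\le\omega\Big(\ln\frac{1-d}{d}\Big). \tag{3}$$

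As $d$ grows, the left side falls from $1$ to $\varepsilon_1$ and the right side rises from $0$ to $\frac12$. So (3) holds exactly on an interval $[d_0,\frac12]$ with $0<d_0<\frac12$. Put

$$a_0=\varepsilon_1*d_0,\qquad p_0=a_0*a_0,\qquad p_\star=1-2^{-h(\varepsilon_1)}.$$

**Theorem 5.** *Let $\varepsilon_W<\varepsilon_1$. Suppose user 2 sends no message and may jam with any random word of expected weight at most $nq$, where $q\le\frac12$.*

*(a) If $q*\varepsilon_W\ge p_0$, the largest achievable $R_1$ is $h(q*\varepsilon_W)-h(\varepsilon_1)$, and i.i.d. jamming attains it.*

*(b) If $\varepsilon_W=0$ and $0<q<p_\star$, i.i.d. jamming is strictly suboptimal.*

*(c) We have $p_\star\le p_0$. If $\varepsilon_1\le0.06$, then also $p_0\le2\varepsilon_1(1+\ln(1/\varepsilon_1))$. Hence $p_0\le(2+o(1))p_\star$ as $\varepsilon_1\to0$.*

*Proof.* See Appendix III.

In two-way communication, jamming is limited by user 2's own rate rather than by a weight budget. Define $b$ by $\varepsilon_W*b=\varepsilon_2$, and let

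$$s_0=\frac{p_0(1-b)}{p_0*b},\qquad \mu(s)=\frac{h'(s)}{(1-2b)\,h'(s*b)} .$$

**Theorem 6.** *Let $\varepsilon_W<\varepsilon_1<\varepsilon_2$ and $b>p_0$, so that $p_0<s_0<\frac12$.*

*(a) Every achievable pair satisfies, for all $\mu\ge0$,*

$$R_1+\mu R_2\le\sup_{\varepsilon_W\le s\le1/2}\Big\{h(s)-h(\varepsilon_1)\mathbf 1[s\ge s_0]+\mu\big(1-h(s*b)\big)\Big\}. \tag{4}$$

*(b) Suppose $s_1\in(s_0,\frac12)$ satisfies*

$$h(s_1)-h(s_0)-\mu(s_1)\big[h(s_1*b)-h(s_0*b)\big]\ge h(\varepsilon_1). \tag{5}$$

*Then the curve (2) is the boundary of $\mathcal C$ for $R_2\le1-h(s_1*b)$. That is, for every $s\in[s_1,\frac12]$, the largest $R_1$ achievable with $R_2=1-h(s*b)$ is $h(s)-h(\varepsilon_1)$.*

*(c) For each $\varepsilon_2\in(0,\frac12)$ there are $K,\varepsilon'>0$ such that, whenever $\varepsilon_W<\varepsilon_1<\varepsilon'$, the curve (2) is the boundary of $\mathcal C$ for all $R_2\le C_2-K\varepsilon_1\log(1/\varepsilon_1)$.*

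*Proof.* See Appendix IV.

## VI. Numerical Results and Conclusions

Let $(\varepsilon_1,\varepsilon_W,\varepsilon_2)=(0.01,0.05,0.2)$. The sum capacity is $0.919$ bit. The curved boundary in Theorem 2(b) runs from $(0.206,0.278)$ to $(0.919,0)$, both of which are attained by the schemes of [5]. At $R_2=0.0956$, the largest $R_1$ is $0.697$, while time sharing between the end points gives $0.674$.

Next let the tap be noiseless, with $\varepsilon_1=10^{-4}$ and $\varepsilon_2=0.1$. The value $d=6.5\times10^{-4}$ satisfies (3), so $p_0<0.0015$, compared with $p_\star\approx0.0010$. Then $s_0<0.0134$, and $s_1=0.025$ satisfies (5). The boundary is thus determined for $0\le R_2\le0.47$, out of $C_2=0.531$.

In conclusion, random coding with independent jamming bits attains the non-adaptive sum capacity of every BATW-WT. It attains the whole region unless $\varepsilon_W<\varepsilon_1<\varepsilon_2$. In that case we have proved it optimal on the part of the boundary covered by Theorem 6, and we do not know whether it is optimal on the rest. The Gaussian channel, and feedback with independent noises, are not treated here.

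## Appendix I: Proofs of Theorems 1–3

We write $\lesssim$ for inequality up to $o(n)$. For non-adaptive codes, each decoder's error probability and the leakage depend only on the marginal noise laws, so we may couple the noises as we wish. Put $\mathbf S=\mathbf X_2+\mathbf E_W$, so that $\mathbf Z=\mathbf X_1+\mathbf S$.

The message and randomness of the user who decodes $W_k$ are independent of $(W_k,\mathbf Y_k)$. Fano's inequality and the secrecy constraint therefore give

$$nR_1\lesssim I(W_1;\mathbf Y_1)-I(W_1;\mathbf Z|W_2), \tag{6}$$

$$nR_2\lesssim I(W_2;\mathbf Y_2). \tag{7}$$

**Converse of Theorem 1.** Let $\mathbf J=\mathbf X_1+\mathbf E_W$, and let $f(P)=I(X;X+E_1)-I(X;X+E_W)$ for $X\sim P$. The less noisy condition says that $f$ is concave [18]. It is also invariant under shifts, so the uniform law maximizes it.

With $U_i=(Y_1^{i-1},J_{i+1}^n)$, telescoping gives

$$\begin{aligned}
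I(W_1;\mathbf Y_1)-I(W_1;\mathbf J)&=\sum_i\big[I(W_1;Y_{1i}|U_i)-I(W_1;J_i|U_i)\big]\\
&\le\sum_i\big[I(X_{1i};Y_{1i}|U_i)-I(X_{1i};J_i|U_i)\big]\\
&\le n\big[H(E_W)-H(E_1)\big].
\end{aligned} \tag{8}$$

The first inequality uses $f\ge0$, conditionally on $(W_1,U_i)$.

Next, $(W_2,\mathbf X_2)$ is independent of $(W_1,\mathbf J)$, so $I(W_1;\mathbf J)=I(W_1;\mathbf Z,\mathbf X_2|W_2)$. Hence

$$\begin{aligned}
I(W_1;\mathbf J)-I(W_1;\mathbf Z|W_2)&=I(W_1;\mathbf X_2|\mathbf Z,W_2)\\
&\le I(W_1,\mathbf X_1,\mathbf S;\mathbf X_2|W_2)\\
&=H(\mathbf S|W_2)-nH(E_W).
\end{aligned} \tag{9}$$

Combining (6), (8) and (9),

$$nR_1\lesssim H(\mathbf S|W_2)-nH(E_1). \tag{10}$$

Neither (7) nor (10) involves user 1's code, so further conditioning cannot create dependence between the inputs. Set $V_i=(W_2,Y_2^{i-1},S_{i+1}^n)$. Then $V_i-X_{2i}-(Y_{2i},S_i)$ is a Markov chain, and telescoping gives

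$$H(\mathbf S|W_2)-H(\mathbf Y_2|W_2)=\sum_i\big[H(S_i|V_i)-H(Y_{2i}|V_i)\big].$$

From (10), (7) and their sum,

$$nR_1\lesssim\sum_iH(S_i)-nH(E_1),\qquad nR_2\lesssim\sum_iI(V_i;Y_{2i}),$$

$$n(R_1+R_2)\lesssim\sum_i\big[I(V_i;Y_{2i})+H(S_i|V_i)\big]-nH(E_1).$$

Including a uniform time index in $V$ yields the stated bounds. By the Fenchel–Carathéodory theorem, $|\mathbb G|+1$ values of $V$ suffice to preserve the law of $X_2$, $H(Y_2|V)$ and $H(S|V)$. The union is therefore closed.

**Achievability of Theorem 1.** Use (1) with $V_1=X_1$ uniform and $V_2=V$. Then $Z$ is uniform and independent of $V$, and (1) becomes the stated region.

Since $H(S|V)\ge H(E_W)\ge H(E_1)$, the positivity requirement can fail in only two ways. If $I(V;Y_2)=0$, user 2 jams with i.i.d. copies of $X_2$ and user 1 uses a one-way wire-tap code [3]. If $H(S)=H(E_1)$, then $R_1=0$ and user 1 jams uniformly. ∎

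**Theorem 2(a).** Here $X_2\oplus E_W$ is a degraded version of $Y_2$, so $H(S|V)-h(\varepsilon_W)\le H(Y_2|V)-h(\varepsilon_2)$. The sum bound in Theorem 1 is thus at most $C_1+C_2-C_W$, and the other two bounds are at most $C_1$ and $C_2$. A uniform $V=X_2$ attains all three.

**Theorem 2(b).** Since $nh(\varepsilon_W)\le H(\mathbf S|W_2)\le n$, we can write $H(\mathbf S|W_2)=nh(q*\varepsilon_W)$ with $q\in[0,\frac12]$. Mrs. Gerber's lemma gives $H(\mathbf Y_2|W_2)\ge nh(q*\varepsilon_2)$. Now (7) and (10) give the converse, along a subsequence on which $q$ converges. Achievability is (2). ∎

**Theorem 3.** For $\varepsilon_W\ge\varepsilon_2$, use Theorem 2(a). For smaller $\varepsilon_W$, the eavesdropper can add noise to reach error probability $\varepsilon_2$, so Theorem 2(a) gives $R_1+R_2\le C_1$. Uniform jamming achieves $(C_1,0)$ and $(0,C_2)$. When $C_1=C_2$, time sharing fills the triangle. ∎

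## Appendix II: Proof of Theorem 4

Let $M_k$ be user $k$'s private randomness. After time $i$, the users know

$$A_i=(W_1,M_1,Y_2^i),\qquad B_i=(W_2,M_2,Y_1^i).$$

Let $\Omega$ be either a constant or $W_2$. Put $F_i=(\Omega,Z^i)$ and $\Phi_i=I(A_i;B_i|F_i)$, so that $\Phi_0=0$. Write $A,B,F$ for the values at time $i-1$. Expanding the entropies gives

$$\Phi_i-\Phi_{i-1}=H(Y_{2i},Z_i|A,F)+H(Y_{1i},Z_i|B,F)-H(Z_i|F)-H(E_1,E_2,E_W).$$

Since $Z_i=Y_{1i}\oplus X_{2i}\oplus\Delta_{1i}$, with $\Delta_{1i}$ independent of $(Y_{1i},B,F)$,

$$H(Y_{1i},Z_i|B,F)=H(Y_{1i}|B,F)+H(\Delta_1)\le H(Z_i|F)+H(\Delta_1).$$

Also $H(E_1,E_2,E_W)=h(\varepsilon_1)+H(\Delta_1)+H(E_2|E_W)$. Therefore

$$\Phi_i-\Phi_{i-1}\le H(Y_{2i},Z_i|A,F)-H(E_2|E_W)-h(\varepsilon_1). \tag{11}$$

Both users know both messages with vanishing error probability, so $H(W_1,W_2|F_n)\lesssim\Phi_n$. Note also that $Y_{2i}\oplus Z_i\oplus X_{1i}=\Delta_{2i}$.

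*Case $\varepsilon_2\le\varepsilon_W$.* The first term of (11) is at most $1+H(\Delta_2)$, and $H(E_2|E_W)=h(\varepsilon_2)+H(\Delta_2)-h(\varepsilon_W)$. With $\Omega$ constant, summing (11) gives $R_1+R_2\le C_1+C_2-C_W$. Moreover, $nR_1\lesssim\sum_iI(W_1;Y_{1i}|B_{i-1})\le nC_1$, and likewise $R_2\le C_2$.

*Case $\varepsilon_W<\varepsilon_2$.* Now $H(E_2|E_W)=H(\Delta_2)$, so the right side of (11) is at most $H(Z_i|A,F)-h(\varepsilon_1)$. Take $\Omega=W_2$ and $q_i=\Pr(X_{2i}=1|A_{i-1},F_{i-1})$. Then

$$nR_1\lesssim\sum_i\mathbb E\big[h(q_i*\varepsilon_W)-h(\varepsilon_1)\big],$$

$$nR_2\lesssim\sum_iI(W_2;Y_{2i}|A_{i-1})\le\sum_i\mathbb E\big[1-h(q_i*\varepsilon_2)\big].$$

The region of Theorem 2(b) is closed and convex, being a capacity region, so it contains $(R_1,R_2)$. ∎

## Appendix III: A Jamming Inequality and the Proof of Theorem 5

Throughout this appendix, $\varepsilon=\varepsilon_1\in(0,\frac12)$, and $\mathbf E$ is i.i.d. Bernoulli($\varepsilon$).

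**Lemma 1.** *Let $\mathbf N$ have independent Bernoulli($d_i$) entries, with $d_i\in[d_0,\frac12]$, and be independent of $\mathbf E$. For a positive function $\varphi$, put $T\varphi(\mathbf f)=\mathbb E[\varphi(\mathbf E)\mid\mathbf E\oplus\mathbf N=\mathbf f]$. Then*

$$\log\mathbb E\Big[\frac1{T\varphi(\mathbf E\oplus\mathbf N)}\Big]\le-\mathbb E\log\varphi(\mathbf E).$$

*Proof.* First take one coordinate. Let $a=\varepsilon*d$ and $u_j=\Pr(E=1|E\oplus N=j)$, so that

$$u_0=\frac{\varepsilon d}{1-a}\le\varepsilon\le u_1=\frac{\varepsilon(1-d)}a .$$

Scale $\varphi$ so that $\varphi(0)=1$ and $\varphi(1)=z=1+w$. With $v=u_0+u_1-\varepsilon$,

$$\mathbb E\frac1{T\varphi}=\frac{1-a}{1+u_0w}+\frac a{1+u_1w}=\frac{1+vw}{(1+u_0w)(1+u_1w)} .$$

Concavity of $u\mapsto\ln(1+uw)$ gives

$$\ln(1+u_1w)-\ln(1+vw)\ge\frac{(\varepsilon-u_0)w}{1+u_1w}.$$

It therefore suffices to show that

$$g(z)=\ln(1+u_0w)+\frac{(\varepsilon-u_0)w}{1+u_1w}-\varepsilon\ln z\ \ge\ 0 .$$

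Clearly $g(1)=0$. Let $z_1=(1-d)/d$. For $z\le z_1$ with $z\ne1$, condition (3) and the monotonicity of $\omega$ give $\omega(\ln z)\ge u_1$, that is,

$$\frac1{\ln z}\ge\frac{1+u_1w}{w}.$$

Both sides have the sign of $w$, so $\ln z\le w/(1+u_1w)$. Concavity also gives $\ln(1+u_0w)\ge u_0\ln z$. Hence $g(z)\ge0$ for $z\le z_1$.

For $z\ge z_1$, the derivative of $\ln(1+u_0w)-\varepsilon\ln z$ is nonnegative, because $\varepsilon(1-u_0)/(u_0(1-\varepsilon))=z_1$. The middle term of $g$ is nondecreasing too, so $g(z)\ge g(z_1)\ge0$.

For several coordinates, use induction. Write $T=T_1\otimes T'$, and let $M$ denote the geometric mean over $(E_2,E_3,\dots)$. Fix $f_1$. By the induction hypothesis, the average of $1/T\varphi$ over the other coordinates is at most $1/M(T_1\varphi)(f_1)$. The geometric mean is concave, so $M(T_1\varphi)\ge T_1(M\varphi)$. Now apply the one-coordinate case to $M\varphi$. ∎

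Write $h(m,p)=-m\log p-(1-m)\log(1-p)$ for the binary cross-entropy.

**Lemma 2.** *Let $(W,\mathbf X)$, $\mathbf G$ and $\mathbf E$ be independent, where $\mathbf G\in\{0,1\}^n$ has any law, and put $m_i=\Pr(G_i=1)$. For any set $\mathcal A$ of coordinates and any $p_i\in[p_0,1-p_0]$, $i\in\mathcal A$,*

$$H(W|\mathbf X\oplus\mathbf G)-H(W|\mathbf X\oplus\mathbf E)\le\sum_{i\in\mathcal A}\big[h(m_i,p_i)-h(\varepsilon)\big]+\sum_{i\notin\mathcal A}h(m_i).$$

*Proof.* Complementing $G_i$ and $p_i$ together changes neither side, so assume $p_i\le\frac12$. Choose $a_i\in[a_0,\frac12]$ with $a_i*a_i=p_i$, and $d_i\in[d_0,\frac12]$ with $\varepsilon*d_i=a_i$.

On $\{0,1\}^{\mathcal A}$, let $\pi,\alpha,\nu,\gamma$ be the product laws with parameters $p_i,a_i,d_i,\varepsilon$, respectively. Vectors on $\mathcal A$ are extended by zeros when needed.

*Step 1: split the jamming word.* Given $\mathbf G$, and independently of $(W,\mathbf X)$, draw $(\mathbf D_{\mathcal A},\mathbf F)$ from $\alpha\times\alpha$ conditioned on $\mathbf D_{\mathcal A}\oplus\mathbf F=\mathbf G_{\mathcal A}$. Set $D_i=G_i$ outside $\mathcal A$. Then $\mathbf G=\mathbf D\oplus\mathbf F$, and by symmetry $\mathbf D_{\mathcal A}$ and $\mathbf F$ have the same law.

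The pair $(\mathbf X\oplus\mathbf G,\mathbf D)$ determines $\mathbf X\oplus\mathbf F$. Also,

$$I(W;\mathbf D|\mathbf X\oplus\mathbf G)\le I(W,\mathbf X,\mathbf G;\mathbf D)=I(\mathbf G;\mathbf D).$$

Let $L=-\mathbb E\log\alpha(\mathbf F)$. The conditional law of $\mathbf D$ is $\alpha(\mathbf D_{\mathcal A})\alpha(\mathbf F)/\pi(\mathbf G_{\mathcal A})$, so

$$H(\mathbf D|\mathbf G)=2L-\sum_{i\in\mathcal A}h(m_i,p_i).$$

Since $H(\mathbf D)\le H(\mathbf F)+\sum_{i\notin\mathcal A}h(m_i)$, we obtain

$$H(W|\mathbf X\oplus\mathbf G)\le H(W|\mathbf X\oplus\mathbf F)+H(\mathbf F)-2L+\sum_{i\in\mathcal A}h(m_i,p_i)+\sum_{i\notin\mathcal A}h(m_i). \tag{12}$$

*Step 2: compare the remaining half with the noise.* Let $r(w|\mathbf y)$ be the posterior of $W$ given $\mathbf X\oplus\mathbf E_{\mathcal A}=\mathbf y$, taken uniform if $\mathbf y$ has probability zero. Then

$$r'(w|\mathbf z)=\sum_{\mathbf t}\nu(\mathbf t)\,r(w|\mathbf z\oplus\mathbf t)$$

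is a conditional law, so $H(W|\mathbf X\oplus\mathbf F)\le-\mathbb E\log r'(W|\mathbf X\oplus\mathbf F)$.

Fix $(w,\mathbf x)$ of positive probability. For $\mathbf u\in\{0,1\}^{\mathcal A}$, put $\varphi(\mathbf u)=r(w|\mathbf x\oplus\mathbf u)/\gamma(\mathbf u)$, which is positive. As $\alpha$ is the convolution of $\nu$ and $\gamma$,

$$r'(w|\mathbf x\oplus\mathbf f)=\alpha(\mathbf f)\,T\varphi(\mathbf f).$$

We use the inequality $\mathbb E_P\log\psi\le D(P\|\alpha)+\log\mathbb E_\alpha\psi$ with $\psi=1/T\varphi$ and $P$ the law of $\mathbf F$, for which $D(P\|\alpha)=L-H(\mathbf F)$. Followed by Lemma 1, it gives

$$\begin{aligned}
-\mathbb E\log r'(w|\mathbf x\oplus\mathbf F)&\le 2L-H(\mathbf F)+\log\mathbb E_\alpha[1/T\varphi]\\
&\le2L-H(\mathbf F)-|\mathcal A|h(\varepsilon)-\mathbb E\log r(w|\mathbf x\oplus\mathbf E_{\mathcal A}).
\end{aligned}$$

Average over $(W,\mathbf X)$, which is independent of $\mathbf F$, and use $H(W|\mathbf X\oplus\mathbf E_{\mathcal A})\le H(W|\mathbf X\oplus\mathbf E)$. This gives

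$$H(W|\mathbf X\oplus\mathbf F)\le H(W|\mathbf X\oplus\mathbf E)+2L-H(\mathbf F)-|\mathcal A|h(\varepsilon). \tag{13}$$

Substituting (13) into (12) cancels $H(\mathbf F)-2L$ and proves the lemma. ∎

**Theorem 5(a).** Let $s=q*\varepsilon_W$. Reliability and secrecy give $nR_1\lesssim H(W_1|\mathbf Z)-H(W_1|\mathbf Y_1)$. Apply Lemma 2 with $\mathbf G=\mathbf X_2\oplus\mathbf E_W$, every coordinate in $\mathcal A$, and $p_i=s$.

The mean of the $m_i$ is at most $s$, and $h(m,s)$ is affine and nondecreasing in $m$. Hence $R_1\le h(s)-h(\varepsilon)$. With i.i.d. Bernoulli($q$) jamming, the channel is a degraded binary symmetric wire-tap channel with exactly this secrecy capacity [2].

**(b).** We have $h(p)-ph'(p)=-\log(1-p)$, so the tangent to $h(p)-h(\varepsilon)$ at $p_\star$ passes through the origin. Jam with density $p_\star$ during a fraction $q/p_\star$ of the time, and let user 1 transmit only then. The rate is $qh'(p_\star)>0$. By strict concavity, this exceeds $\max\{h(q)-h(\varepsilon),0\}$, the best rate under i.i.d. jamming.

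**(c).** Lemma 2 with $n=1$, $G=0$, $p_1=p_0$ and constant $W$ gives $-\log(1-p_0)\ge h(\varepsilon)$, that is, $p_0\ge p_\star$.

Now let $\varepsilon\le0.06$, $\ell=\ln(1/\varepsilon)$ and $d=\varepsilon\ell$. Then $\ell>e$ and $\varepsilon<d<\frac12$. The left side of (3) is at most $1/(1+\ell)$, and

$$x=\ln\frac{1-d}{d}\le\ell-\ln\ell\le\ell-1 .$$

Since $e^x-1\ge x+x^2/2$, we have $\omega(x)\ge1/(x+2)\ge1/(1+\ell)$. So (3) holds, and $p_0\le2(\varepsilon+d)=2\varepsilon(1+\ell)$. Finally, $p_\star\sim\varepsilon\ell$ as $\varepsilon\to0$. ∎

## Appendix IV: Proof of Theorem 6

**(a).** Couple the noises so that $\mathbf Y_2=\mathbf S\oplus\mathbf B$, where $\mathbf B$ is independent i.i.d. Bernoulli($b$) noise. Define

$$s_i=\Pr(S_i=1|W_2,Y_2^{i-1}),\quad p_i=\Pr(S_i=1|W_2,Y_2^i),\quad m_i=\Pr(S_i=1|W_2,\mathbf Y_2).$$

In this part, $i$ ranges over $1,\dots,n$. Each $s_i$ lies in $[\varepsilon_W,1-\varepsilon_W]$.

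Let $\mathcal A=\{i:s_0\le s_i\le1-s_0\}$. Observing $Y_{2i}$ multiplies the odds of $S_i=1$ by $b/(1-b)$ or its reciprocal. By the choice of $s_0$, we have $p_i\in[p_0,1-p_0]$ for $i\in\mathcal A$.

Reveal $\mathbf Y_2$ to the eavesdropper. This lowers her equivocation by

$$I(W_1;\mathbf Y_2|\mathbf Z,W_2)\le I(\mathbf S;\mathbf Y_2|W_2)=\sum_i\mathbb E\big[h(s_i)-h(p_i)\big]. \tag{14}$$

Given $(W_2,\mathbf Y_2)$, the set $\mathcal A$ and the $p_i$ are fixed. The pair $(W_1,\mathbf X_1)$ keeps its law and stays independent of $\mathbf S$. We may therefore apply Lemma 2 conditionally, with $\mathbf G=\mathbf S$, and then average.

Both $p_i$ and the event $i\in\mathcal A$ are determined by $(W_2,Y_2^i)$, and $\mathbb E[m_i|W_2,Y_2^i]=p_i$. Since $h(m,p)$ is affine in $m$ and $h(m)$ is concave,

$$H(W_1|\mathbf Z,W_2,\mathbf Y_2)-H(W_1|\mathbf Y_1)\le\sum_i\mathbb E\big[h(p_i)-h(\varepsilon_1)\mathbf 1[i\in\mathcal A]\big]. \tag{15}$$

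The left sides of (14) and (15) add up to the right side of (6). Together with (7), this gives

$$nR_1\lesssim\sum_i\mathbb E\big[h(s_i)-h(\varepsilon_1)\mathbf 1[i\in\mathcal A]\big],\qquad nR_2\lesssim\sum_i\mathbb E\big[1-h(s_i*b)\big].$$

Both summands are unchanged under $s_i\mapsto1-s_i$, and (4) follows.

**(b).** Here $s_1$ is the number in (5). For $s\in[s_1,\frac12)$, let $\psi_s(t)=h(t)-\mu(s)h(t*b)$ on $[0,\frac12]$. By Mrs. Gerber's lemma, $\psi_s$ is concave as a function of $h(t)$, and $\mu(s)$ is nonincreasing in $s$. Since $\psi_s'(s)=0$, the function $\psi_s$ is nondecreasing on $[0,s]$ and has its maximum at $s$. By (5),

$$\psi_s(s)-\psi_s(s_0)\ge\psi_s(s_1)-\psi_s(s_0)\ge\psi_{s_1}(s_1)-\psi_{s_1}(s_0)\ge h(\varepsilon_1).$$

Thus $\psi_s(t)\le\psi_s(s)-h(\varepsilon_1)$ for every $t<s_0$, and the supremum in (4) with $\mu=\mu(s)$ is attained at $s$. If $R_2=1-h(s*b)$, it follows that $R_1\le h(s)-h(\varepsilon_1)$.

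This rate is achieved by (2) with $q*\varepsilon_W=s$, since $s>p_0>\varepsilon_1>\varepsilon_W$. At $s=\frac12$, the claim follows from Theorem 3.

**(c).** Fix $\varepsilon_2$ and let $\varepsilon_1\to0$. All estimates below are uniform in $\varepsilon_W<\varepsilon_1$. We have $b\to\varepsilon_2$, and Theorem 5(c) gives $s_0=O(\varepsilon_1\log(1/\varepsilon_1))$. In particular, $b>p_0$ for small $\varepsilon_1$.

Take $s_1=4s_0$. In terms of the binary divergence $D$, the left side of (5) equals

$$D(s_0\|s_1)-\mu(s_1)D(s_0*b\,\|\,s_1*b)=(3-\ln4)\,s_0\log e+O\big(s_0^2\log(1/s_0)\big).$$

The right side of (5) is

$$-\log(1-p_\star)\le-\log(1-s_0)=(1+o(1))\,s_0\log e .$$

Since $3-\ln4>1$, condition (5) holds for small $\varepsilon_1$. The interval of $R_2$ not covered by part (b) has length $h(s_1*b)-h(\varepsilon_W*b)\le s_1h'(b)=O(s_0)$. ∎
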